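# The Number of Quadratic Cuts Needed in the Semidefinite Recipe for Convex Quadratic Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recipe of Poljak, Rendl and Wolkowicz bounds a (0,1)-quadratic program by the Lagrangian dual of a description with redundant quadratic constraints. We ask how good this bound can become when all valid quadratic equations and any $m$ valid quadratic inequalities (cuts) are used. The cuts are written in the original variables and are chosen before the objective. We consider maximizing an arbitrary sum of squares of affine functions over the $n\times n$ permutation matrices. The best worst-case ratio of bound to optimum is $\Theta(n/\ln n)$ for $m\le n^3$. For all $m\ge n^4$ it is $\max\{1,\min\{\sqrt n,\sqrt{n^3/\ln m}\}\}$, up to powers of $\ln n$. Thus $\exp(n^2)$ cuts improve on the $n^4$ sign constraints by at most a polylogarithmic factor. For fixed $0<\beta<1/2$, the number of cuts needed for ratio $n^\beta$ is $\exp(n^{3-2\beta+o(1)})$, although there are only $n!$ feasible points.

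**Key words:** Quadratic assignment problem, semidefinite programming, Lagrangian duality, quadratic majorants, cutting planes, lower bounds.

## 1. Introduction

### 1.1. Convex Quadratic Assignment Problem

Let $x=(x_a)$ be indexed by the cells $a=(i,j)$ of an $n\times n$ array, and let $\Pi$ be the set of permutation matrices. We study

$$(P)\qquad \mu^*(q):=\max_{x\in\Pi}q(x),\qquad q(x)=\Big\|w_0+\sum_a x_aw_a\Big\|^2,$$

where $w_0$ and the $w_a$ are arbitrary vectors in a Euclidean space and $\mu^*(q)>0$. We call such a $q$ a *convex objective*. It has Lawler's general form [11] and need not have the trace form.

Let $\mathcal H$ be the space of quadratics (polynomials of degree at most two) that vanish on $\Pi$. A *cut* is a quadratic that is nonnegative on $\Pi$. With all of $\mathcal H$ and a family $\mathcal F$ of cuts as redundant constraints, the recipe of Poljak, Rendl and Wolkowicz [15] gives

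$$\mu^*(q)\le B_{\mathcal F}(q):=\inf_{h\in\mathcal H,\ \lambda\ge0}\ \sup_x\ \Big(q+h+\sum_{f\in\mathcal F}\lambda_ff\Big)(x).\tag{1.1}$$

Every function inside the supremum is a majorant of $q$ on $\Pi$.

For the cube $\{-1,1\}^n$, it is proved in [15] that the recipe is optimal among majorants whose perturbation has zero trace. Nonzero trace is left aside there as much harder. The trace is the mean of the perturbation over the cube, so its analogue for (P) is the mean over $\Pi$. A cut has mean zero exactly when it lies in $\mathcal H$. Hence $B_\emptyset$ is the best bound of zero trace type, and each further cut adds one direction of positive mean.

The single cut $\mu^*(q)-q$ closes the gap for $q$. We therefore fix the family first, and optimize only the multipliers for each instance. Define

$$\rho(\mathcal F):=\sup_q\frac{B_{\mathcal F}(q)}{\mu^*(q)},\qquad \rho(n,m):=\inf_{|\mathcal F|\le m}\rho(\mathcal F),$$

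where $q$ ranges over convex objectives. The cuts may have any coefficients and need not be efficiently separable.

Our main results, Theorems 4 and 10, are summarized in Table I.

TABLE I. Bounds for $\rho(n,m)$, up to absolute constants

| Number of cuts | Lower bound | Upper bound |
|---|---|---|
| $0\le m\le n^3$ | $n/\ln n$ | $n/\ln n$ |
| $n^4\le m\le e^{n^2}$ | $\sqrt n/\ln^2n$ | $\sqrt n$ |
| $e^{n^2}\le m\le e^{n^3}$ | $\sqrt{n^3/\ln m}\,/\ln^2n$ | $\sqrt{n^3/\ln m}\,\ln n$ |

### 1.2. Historical Background

On the cube, the semidefinite bound for a positive semidefinite form is within $\pi/2$ of the optimum without any cuts [14]. For assignment constraints, the relaxation of [15] was strengthened by further equations and by the sign constraints $x_ax_b\ge0$, which give the doubly nonnegative relaxation [21, 16]. Further families of cuts are studied in [2, 22].

Worst-case results are known for particular relaxations. For trace-form maximization with nonnegative data, the Adams–Johnson linear program has ratio $O(\sqrt n)$, and this is nearly tight [13]. Unbounded gaps for particular semidefinite relaxations of minimization problems appear in [6]. Arbitrary fixed families of $m$ cuts are considered in [20] for a box-constrained problem, with an additive gap $\Omega(n/(m+1)^2)$.

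Lower bounds for semidefinite extended formulations [12, 9] allow auxiliary variables. Such bounds cannot exceed the number of feasible points, since one variable per point gives an exact formulation. Our main result mostly concerns families far larger than that. The closest result in spirit that we know is by Aubrun and Szarek [1], who use concentration of measure to count the criteria needed to detect quantum entanglement. We know of no earlier bound on the ratio for arbitrary families of more than $n!$ cuts.

Several ingredients are borrowed. The Gaussian thresholding in Proposition 1 follows rounding methods for large alphabets [4, 8]. Proposition 5 is the Gilmore–Lawler argument, analysed as in [3], and we claim no novelty for it. Lemma 6 is a matching analogue of Pietsch factorization, proved by contention resolution. Random Gram matrices are standard hard instances for sparse principal components [10]. The main new steps are Lemma 9, its use on a conditional mean in Theorem 10, and the family in Proposition 7, which shows that the resulting count is nearly sharp.

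### 1.3. Outline

Section 2 treats at most $n^3$ cuts and introduces the perturbations and random objectives used later. Section 3 treats the general case. We construct good families in Section 3.1, find perturbations that satisfy every cut in Section 3.2, and count cuts in Section 3.3. Section 4 gives applications.

### 1.4. Preliminaries

Throughout, $n$ is sufficiently large, $N=n^2$ and $\ell=\ln n$. The letters $c,C$ denote positive absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. We write $A_a$ for row $a$ of $A$, and $A[S]$ for a principal submatrix.

A *line* is a row or column of the $n\times n$ array. Two cells are *compatible* if no line contains both. A *matching* is a set of pairwise compatible cells, identified with its indicator vector. For an array $\zeta$, let $\nu(\zeta)$ be the largest sum of $|\zeta_a|$ along a line. A nonnegative array with $\nu(\zeta)\le1$ is a convex combination of matchings.

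A linear functional $\mathcal L$ on quadratics is *feasible* for $\mathcal F$ if $\mathcal L(1)=1$, $\mathcal L$ vanishes on $\mathcal H$, and $\mathcal L$ is nonnegative on $\mathcal F$ and on squares of affine functions. For finite $\mathcal F$, semidefinite duality gives

$$B_{\mathcal F}(q)=\max\{\mathcal L(q):\mathcal L\text{ feasible for }\mathcal F\}.\tag{1.2}$$

Indeed, a large multiple of $n-\|x\|^2\in\mathcal H$ makes the semidefinite form of (1.1) strictly feasible.

We use Hoeffding's inequality and the following facts.

**(F1)** [19, Theorem 4.4.5] A $k\times D$ matrix of independent uniform signs has norm at most $C(\sqrt k+\sqrt D+t)$ with probability at least $1-2e^{-t^2}$.

**(F2)** (Hanson–Wright [17]) For a vector $\varepsilon$ of independent uniform signs,
$$\Pr(|\varepsilon^tA\varepsilon-\operatorname{trace}A|\ge s)\le2\exp\big(-c\min\{s^2/\|A\|_F^2,\ s/\|A\|\}\big).$$

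**(F3)** (Tropp [18]) Let $A$ be symmetric of order $N\ge3$, let $\Omega$ contain each index independently with probability $p$, and let $s=2\ln N$. Then
$$\big(\mathbb E\|A[\Omega]\|^s\big)^{1/s}\le C\big(s\max_{a,b}|A_{ab}|+\sqrt{ps}\,\max_a\|A_a\|+p\|A\|\big).$$

**(F4)** (Johnson–Lindenstrauss [7]) For any $T\ge2$ vectors in a Euclidean space, there is a linear map $\Gamma$ into dimension at most $C\ln T$ such that $\|v\|\le\|\Gamma v\|\le2\|v\|$ for each of them.

**(F5)** If $Z$ is a sum of independent $[0,1]$-valued variables and $\mathbb EZ\le1/8$, then $\Pr(Z>t)\le2e^{-t}$. This follows from $\mathbb Ee^Z\le e^{(e-1)/8}$.

## 2. Special Case that $m\le n^3$

### 2.1. Rounding

All our upper bounds use the same normalization. Scale $q$ so that $\mu^*(q)=1$, and put $w(x)=\sum_ax_aw_a$. Subtracting row and column means from the array $(w_a)$ changes $w(x)$ by a constant on $\Pi$, which we absorb into $w_0$. So we may assume that $(w_a)$ has zero line sums.

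By convexity, $\|w_0+w(x)\|\le1$ for doubly stochastic $x$. At the barycenter $E$, whose entries are all $1/n$, this gives $\|w_0\|\le1$. Hence $\|w(x)\|\le2$ for doubly stochastic $x$.

For a matching $z$, the array $E+\frac12(I-E)z(I-E)$ is doubly stochastic, and $w$ maps it to $w(z)/2$. Thus $\|w(z)\|\le4$. Separating positive and negative parts, we get

$$\|w(\zeta)\|\le8\,\nu(\zeta)\quad\text{for every array }\zeta.\tag{2.1}$$

Let $\mathcal L$ be feasible, and put $\bar x_a=\mathcal L(x_a)$ and $Y_{ab}=\mathcal L(x_ax_b)$. Then $Y$ is the Gram matrix of vectors $u_a\in\Re^N$. The equations in $\mathcal H$ imply that:

- $\|u_a\|^2=\bar x_a$, and $\bar x$ is doubly stochastic;
- distinct cells of a line have orthogonal vectors;
- the row $Y_a$, viewed as an array, has all line sums equal to $\bar x_a$.

Since $2\|w_0\|^2+2\|w(x)\|^2-q(x)$ is a sum of squares,

$$\mathcal L(q)\le2+2\Phi,\qquad\Phi:=\sum_{a,b}Y_{ab}\langle w_a,w_b\rangle=\Big\|\sum_au_a\otimes w_a\Big\|^2.\tag{2.2}$$

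It therefore suffices to bound $\Phi$.

**PROPOSITION 1.** $\rho(\emptyset)\le Cn/\ell$.

*Proof.* Discard the cells with $\bar x_a=0$. Let $g$ be a standard Gaussian vector in $\Re^N$, and put $\gamma_a=\langle g,u_a\rangle/\sqrt{\bar x_a}$. Choose $t_a$ so that
$$\Pr(|\gamma_a|>t_a)=\pi_a:=(\bar x_a+1/n)/8\le1/4.$$
Then $t_a^2\ge c\ln(1/\pi_a)$. Call $a$ *active* if $|\gamma_a|>t_a$. Put $\zeta_a=\operatorname{sign}\gamma_a$ if $a$ is active and no other cell of its two lines is active, and put $\zeta_a=0$ otherwise.

The event that no other cell of these lines is active has probability at least $1/2$. It depends only on the component of $g$ orthogonal to $u_a$. By independence and the symmetry of $\gamma_a$, we have $\mathbb E[\zeta_ag]=\kappa_au_a$ with $\kappa_a\ge\pi_at_a/(2\sqrt{\bar x_a})$. Consequently
$$\kappa_a^2\ge c\,\pi_a\ln(1/\pi_a)\ge c\,\ell/n.$$

Let $\kappa=\min_a\kappa_a$ and $\zeta'_a=\kappa\zeta_a/\kappa_a$. Then $\nu(\zeta')\le1$. By (2.1) and Bessel's inequality,
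$$64\ge\mathbb E\|w(\zeta')\|^2\ge\sum_{k=1}^N\big\|\mathbb E[g_kw(\zeta')]\big\|^2=\kappa^2\Phi.\qquad\square$$

### 2.2. Perturbations

For lower bounds it is easier to work with matchings of all sizes. Let $e$ be the vector of ones. The affine map

$$z\mapsto\begin{bmatrix}z&I-\operatorname{Diag}(ze)\\ I-\operatorname{Diag}(z^te)&z^t\end{bmatrix}\tag{2.3}$$

takes $n\times n$ matchings to permutation matrices of order $2n$. For order $2n+1$, append a diagonal entry 1. Conversely, the upper left $n\times n$ block of any permutation matrix is a matching.

*In the lower bound proofs, $n$ is the order of this block, and cuts are composed with (2.3).* They thus become quadratics that are nonnegative on all matchings. The change of order affects only constants.

Call a symmetric $N\times N$ matrix *admissible* if it is supported on compatible pairs. In particular, its diagonal is zero. Let $A^\circ$ be obtained from $A$ by setting the entries of all other pairs to zero.

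On matchings, every quadratic $f$ agrees with a unique polynomial
$$\tilde f(z)=f_0+d^tz+z^tU_fz,\qquad U_f\text{ admissible}.$$
Uniqueness follows by evaluating on matchings of size at most two. If the quadratic part of $f$ is $z^tAz$ with $A$ symmetric, then $U_f=A^\circ$.

Let $\Omega$ contain each cell independently with probability $p=1/(8n)$. Let $\omega$ be the matching formed by the cells of $\Omega$ that share no line with another cell of $\Omega$. By symmetry, the probability $p_k$ that $\omega$ contains a given matching of size $k$ depends only on $k$. A union bound gives

$$(1-k/4)\,p^k\le p_k\le p^k.\tag{2.4}$$

Let $z$ be a uniformly random subset of $\omega$. For admissible $J$, define
$$\mathcal L_0(f):=\mathbb Ef(z),\qquad\mathcal L_J(f):=\mathcal L_0(f)+p_2\langle U_f,J\rangle.$$

Our objective will be $z^tQz$ with $Q=WW^t$, where $W$ is an $N\times D$ matrix of independent uniform signs. Here $D=\lceil C_0n\ell\rceil$, and the constant $C_0\ge1$ is fixed in the proof of Theorem 4. Let $W_S$ denote the rows of $W$ indexed by $S$. Call $W$ *typical* if

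$$\|W_S\|^2\le C_1D\ \text{ whenever }|S|\le n,\qquad|Q_{ab}|\le4\sqrt{D\ell}\ \text{ whenever }a\ne b.\tag{2.5}$$

**LEMMA 2.** *For a suitable absolute constant $C_1$, the matrix $W$ is typical with probability $1-o(1)$. For typical $W$,*
$$Q^\circ\succeq-2C_1DI,\qquad\|Q^\circ\|_F^2\ge N^2D/2.$$

*Proof.* For the first part of (2.5), apply (F1) with $t^2=3n\ell$ to each of the at most $n^{2n}$ sets of size $n$. The second part follows from Hoeffding's inequality and a union bound.

Let $Q_{\rm row}$ and $Q_{\rm col}$ be the block diagonal parts of $Q$ given by the rows and by the columns of the array. Each has norm at most $C_1D$, and
$$Q^\circ=Q-Q_{\rm row}-Q_{\rm col}+DI.$$
This gives the first inequality.

Since $Q$ has rank at most $D$ and trace $ND$, we have $\|Q\|_F^2\ge N^2D$. The $2n$ blocks contribute at most $2n^2(C_1D)^2=o(N^2D)$ to this sum. $\square$

**LEMMA 3.** *Let $W$ be typical and let $J\succeq-nI$ be admissible. If $\mathcal L_J(f)\ge0$ for all $f\in\mathcal F$, then*
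$$\rho(\mathcal F)\ge\frac{c\,\langle Q,J\rangle}{n^3D}.$$

*Proof.* We have $\mathcal L_J(1)=1$, and $\mathcal L_J$ annihilates every quadratic that vanishes on matchings. Taking the variance of $v^tz$ conditional on $\omega$, we get
$$\mathcal L_J\big((v_0+v^tz)^2\big)\ge\tfrac14p_1\|v\|^2+p_2v^tJv\ge0,$$
because $p_1/(4p_2)\ge n$. So $\mathcal L_J$, composed with (2.3), is feasible.

Take $q=z^tQz$ as a function of the upper left block. Then $\mathcal L_J(q)\ge p_2\langle Q,J\rangle$, while $0<\mu^*(q)\le C_1nD$ by (2.5). Now use (1.2) and (2.4). $\square$

### 2.3. Lagrangian Duality

When there are few cuts, we can choose a perturbation orthogonal to all of them.

**THEOREM 4.** *For all sufficiently large $n$ and $0\le m\le n^3$,*
$$c\,n/\ln n\le\rho(n,m)\le C\,n/\ln n.$$

*Proof.* The upper bound is Proposition 1. For the lower bound, after the change of order in Section 2.2 we have $|\mathcal F|\le27n^3$.

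Let $\mathcal Z$ be spanned by the matrices $U_f$, $f\in\mathcal F$, and by all symmetric matrices that vanish on compatible pairs. Then $I\in\mathcal Z$ and $\dim\mathcal Z\le28n^3$. The following dual programs are both strictly feasible, so

$$\max\{\langle Q,\Sigma\rangle:\Sigma\succeq0,\ \Sigma-I\perp\mathcal Z\}=\min\{\operatorname{trace}Z:Z\in\mathcal Z,\ Z\succeq Q\}.\tag{2.6}$$

We claim that this value exceeds $N^2/16$ with probability $1-o(1)$. Put $\tau=N/16$. By the volume bound, the set
$$\{Z\in\mathcal Z:Z\succeq0,\ \operatorname{trace}Z\le N^2/16\}$$
contains a $\tau$-net in the spectral norm with at most $(3N)^{28n^3}$ points.

Suppose that some member of this set dominates $Q$. Then $Z'+\tau I\succeq WW^t$ for some net point $Z'$. With $A=(Z'+\tau I)^{-1}$, this gives $W^tAW\preceq I$, and hence
$$\operatorname{trace}W^tAW\le D.\tag{2.7}$$

For a fixed net point, $\|A\|\le16/N$ and
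$$\operatorname{trace}A\ge N^2/\operatorname{trace}(Z'+\tau I)\ge8.$$
The left side of (2.7) therefore has mean at least $8D$. By (F2), applied to $I_D\otimes A$, the event (2.7) has probability at most $2e^{-cND}$. For $C_0$ large enough, a union bound over the net proves the claim.

Choose a typical $W$ for which the claim holds, and let $\Sigma$ be optimal in (2.6). Then $J=n(\Sigma-I)$ is admissible, $J\succeq-nI$, and $\mathcal L_J(f)=\mathcal L_0(f)\ge0$ for $f\in\mathcal F$. Moreover,
$$\langle Q,J\rangle\ge n(N^2/16-ND)\ge cn^5.$$
Lemma 3 gives $\rho(\mathcal F)\ge cn^2/D\ge cn/\ell$. $\square$

## 3. General Case

### 3.1. Two Families of Cuts

We return to the setting and notation of Section 2.1.

**PROPOSITION 5.** *The family of cuts $x_ax_b$ has at most $n^4$ members and ratio at most $C\sqrt n$.*

*Proof.* Now $Y\ge0$ entrywise, so $\nu(Y_a)=\bar x_a$. By (2.1),
$$\Phi=\sum_a\langle w_a,w(Y_a)\rangle\le8\sum_a\bar x_a\|w_a\|\le8\max_{z\in\Pi}\sum_{a\in z}\|w_a\|.$$
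Applying (2.1) to $z$ with independent random signs gives $\sum_{a\in z}\|w_a\|^2\le64$. Hence $\Phi\le64\sqrt n$. $\square$

To go below $\sqrt n$, we bound the objective on each block of $r$ rows by a linear function. We then compress that inequality so that it has a short description.

**LEMMA 6.** *Suppose that (2.1) holds. Then the lines can be given nonnegative weights, of total at most $1024$, such that*
$$\|w(z)\|^2\le\sum_{a\in z}y_a\quad\text{for every matching }z,$$
*where $y_a$ is the sum of the weights of the two lines through $a$.*

*Proof.* By linear programming duality, the least total weight is the maximum of $\sum_z\beta_z\|w(z)\|^2$. Here $\beta\ge0$ is indexed by the nonempty matchings, and the matchings that meet any given line have total $\beta$-weight at most 1.

Fix such a $\beta$, and select each $z$ independently with probability $\beta_z/4$. Say that $a\in z$ *survives in $z$* if no selected matching other than $z$ meets a line through $a$. This has probability $s_{z,a}\ge1/2$.

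Let $\zeta_z$ have entry $1/(2s_{z,a})$ at each cell surviving in $z$, and zero elsewhere. Then $\mathbb E\zeta_z=z/2$, and $\zeta_z$ is independent of whether $z$ is selected.

With independent uniform signs $\varepsilon_z$, the array $\theta=\sum_{z\text{ selected}}\varepsilon_z\zeta_z$ is supported on a matching and has $\nu(\theta)\le1$. By (2.1) and Jensen's inequality,
$$64\ge\mathbb E\|w(\theta)\|^2=\sum_z\frac{\beta_z}4\,\mathbb E\|w(\zeta_z)\|^2\ge\frac1{16}\sum_z\beta_z\|w(z)\|^2.\qquad\square$$

**PROPOSITION 7.** *For each integer $1\le r\le n$, there is a family $\mathcal F_r$ of cuts with*
$$\ln|\mathcal F_r|\le Cr^2n\ell^2,\qquad\rho(\mathcal F_r)\le Cn/r.$$

*Proof.* Partition the array into $\lceil n/r\rceil$ blocks of at most $r$ rows each. Let $k=\lceil Cr\ell\rceil$, with $C$ large enough for the use of (F4) below. Consider the quadratics

$$9\sum_{a\in B}\hat y_ax_a-\Big\|\sum_{a\in B}x_a\hat w_a\Big\|^2,\tag{3.1}$$

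where $B$ is a block, $\hat y_a\in n^{-1}\mathbb Z\cap[0,1025]$, and $\hat w_a\in n^{-4}\mathbb Z^k$ has norm at most 17. Let $\mathcal F_r$ consist of those that are cuts. This family does not depend on $q$, and $\ln|\mathcal F_r|\le Crnk\ell$.

Now fix a normalized $q$, a functional $\mathcal L$ feasible for $\mathcal F_r$, and a block $B$. Apply (F4) to the following vectors:

- the vectors $w(z)$, for the at most $(n+1)^r$ matchings $z\subset B$;
- the $N$ vectors $\sum_{a\in B}u_a(s)w_a$, for $1\le s\le N$.

This gives a map $\Gamma$ into $\Re^k$ with $\|\Gamma w_a\|\le16$ for $a\in B$. Round $\Gamma w_a$ to a point $\hat w_a\in n^{-4}\mathbb Z^k$ at distance at most $n^{-3}$. Let $\hat y_a$ be the least multiple of $1/n$ strictly above the number $y_a$ of Lemma 6.

For every nonempty matching $z\subset B$,
$$\Big\|\sum_{a\in z}\hat w_a\Big\|\le2\|w(z)\|+n^{-2}\le3\Big(\sum_{a\in z}\hat y_a\Big)^{1/2}.$$
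So this instance of (3.1) belongs to $\mathcal F_r$, and $\mathcal L$ is nonnegative on it. It follows that
$$\Big\|\sum_{a\in B}u_a\otimes w_a\Big\|\le\Big\|\sum_{a\in B}u_a\otimes\Gamma w_a\Big\|\le\Big\|\sum_{a\in B}u_a\otimes\hat w_a\Big\|+\frac1n\le3\Big(\sum_{a\in B}\hat y_a\bar x_a\Big)^{1/2}+\frac1n.$$

Since $\bar x$ is doubly stochastic, $\sum_a\hat y_a\bar x_a\le1025$. Summing over the blocks and using Cauchy–Schwarz gives $\sqrt\Phi\le3\sqrt{1025\lceil n/r\rceil}+1$. $\square$

### 3.2. Perturbations that Satisfy Every Cut

We now use the setting of Section 2.2. Fix a quadratic $f$ that is nonnegative on matchings. Put $U=U_f$ and $F(\omega)=\mathbb E[f(z)\mid\omega]$, so that $F\ge0$ and $\mathbb EF=\mathcal L_0(f)$.

The polynomial $\tilde f$ is multilinear. It is therefore nonnegative on $[0,1]^\omega$, and $\tilde f(\omega/2)=F(\omega)$. Adding its values at $(\omega\pm\xi)/2$ gives

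$$\xi^tU\xi\ge-4F(\omega)\quad\text{for all }\xi\in[-1,1]^\omega.\tag{3.2}$$

In particular, $|U_{ab}|\le2F(\omega)$ whenever $a,b\in\omega$. Taking expectations yields a crude bound, which we use only on rare events:

$$|U_{ab}|\le2\mathcal L_0(f)/p_2\le256\,n^2\mathcal L_0(f).\tag{3.3}$$

**LEMMA 8.** *Let $J$ be admissible, with $|J_{ab}|\le1$ and $J\succeq-nI$. Suppose that $\|J_a\|^2\le n$ for every $a$. Then*
$$p_2\langle U,J\rangle\ge-C\ell\,\mathcal L_0(f).$$

*Proof.* Write $J=P+R$, where $P$ is the spectral part of $J$ with eigenvalues above $n$. Then $0\preceq P\preceq J^2/n$, so the entries of $P$ are at most 1 in absolute value. Also $R^2\preceq J^2$. Hence
$$|R_{ab}|\le2,\qquad\|R_a\|\le\sqrt n,\qquad\|R\|\le n.$$

By (F3) with $s=4\ell$ and Markov's inequality, $\|R[\Omega]\|\le C\ell$ except with probability $n^{-4}$. By (F5), $\sum_{b\in\Omega}J_{ab}^2\le6\ell$ for all $a$, except with probability $2n^{-4}$. Since $P\succeq0$ and $\omega\subset\Omega$, there is $\kappa=C\ell$ such that, with probability at least $1-3n^{-4}$,

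$$J[\omega]\succeq-\kappa I,\quad\text{and every row of }J[\omega]\text{ has norm at most }\kappa.\tag{3.4}$$

Fix such an $\omega$, and put $T=J[\omega]/(2\kappa)$. Let $\sin T$ denote the entrywise sine. Then
$$\|\sin T-T\|\le\max_a\sum_b|T_{ab}|^3/6\le1/48.$$
Since $T\succeq-I/2$, the matrix $I+\sin T$ is positive semidefinite, and it has unit diagonal.

Let $\xi$ be the sign vector of a centered Gaussian vector with this covariance. By the arcsine formula, for distinct $a,b\in\omega$,
$$\mathbb E\,\xi_a\xi_b=\frac2\pi\arcsin(\sin T_{ab})=\frac{J_{ab}}{\pi\kappa}.$$
Averaging (3.2) over $\xi$ gives $\langle U[\omega],J[\omega]\rangle\ge-4\pi\kappa F(\omega)$.

When (3.4) fails, the same inner product is at least $-256n^4\mathcal L_0(f)$, by (3.3). Its expectation over $\omega$ is $p_2\langle U,J\rangle$, and the lemma follows. $\square$

A bound on every row is more than we will be able to verify. The next lemma needs only a bound on sums of $n$ rows.

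**LEMMA 9.** *There is an absolute constant $0<c_0\le1$ with the following property. Let $J$ be admissible, with $|J_{ab}|\le1$ and $J\succeq-nI$. Suppose that*
$$\sum_{a\in S}\|J_a\|^2\le n^2\quad\text{for every set }S\text{ of }n\text{ cells}.\tag{3.5}$$
*Then $\mathcal L_{c_0J/\ell}(f)\ge0$ for every quadratic $f$ that is nonnegative on matchings.*

*Proof.* Let $S$ index the $n$ rows of largest norm, and let $J'$ be $J$ with these rows and columns set to zero. By (3.5), the remaining rows have squared norm at most $n$. So Lemma 8 applies to $J'$.

For $a\in S$, let $v_a$ be row $a$ of $J$ with its entries in $S$ halved. With $e_a$ the unit vectors,
$$J-J'=\sum_{a\in S}(e_av_a^t+v_ae_a^t).$$

For $a\in S\cap\omega$, let $\xi_a$ be the restriction of $e_a+v_a$ to $\omega$. It lies in $[-1,1]^\omega$. Put
$$\Psi=\sum_{a\in S\cap\omega}\xi_a^tU\xi_a.$$
If $|S\cap\omega|\le5\ell$, then $\Psi\ge-20\ell F(\omega)$ by (3.2). The opposite event has probability at most $2n^{-5}$ by (F5), and $|\Psi|\le256n^5\mathcal L_0(f)$ always, by (3.3). Hence $\mathbb E\Psi\ge-C\ell\,\mathcal L_0(f)$.

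If $U_{bb'}v_a(b)v_a(b')\ne0$, then $\{a,b,b'\}$ is a matching of size three. Therefore

$$\mathbb E\Psi=p_2\langle U,J-J'\rangle-np_3\langle U,H\rangle,\qquad H:=-\frac1n\Big(\sum_{a\in S}v_av_a^t\Big)^\circ.\tag{3.6}$$

The matrix $H$ is admissible, and its entries are at most 1 in absolute value. By (3.5),
$$\|H\|\le\|H\|_F\le\frac1n\sum_{a\in S}\|v_a\|^2\le n,\qquad\|H_b\|\le\frac1n\sum_{a\in S}\|v_a\|\le\sqrt n.$$
So Lemma 8 applies to $H$ as well. Since $np_3/p_2\le1/4$, identity (3.6) gives
$$p_2\langle U,J\rangle=p_2\langle U,J'\rangle+\mathbb E\Psi+np_3\langle U,H\rangle\ge-C\ell\,\mathcal L_0(f).$$
Take $c_0=\min\{1,1/C\}$. $\square$

### 3.3. Counting Cuts

A cut that is violated by each perturbation in some set is also violated by their mean. If the set has probability at least $1/(2m)$, we show that its mean satisfies Lemma 9, which is a contradiction.

**THEOREM 10.** *For all sufficiently large $n$ and all $m\ge n^4$,*

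$$\frac{c}{(\ln n)^{3/2}}\sqrt{\frac{n^3}{n^2\ln n+\ln m}}\ \le\ \rho(n,m)\ \le\ C\min\Big\{\sqrt n,\ 1+\ln n\sqrt{\frac{n^3}{\ln m}}\Big\}.$$

*Proof.* The upper bound $C\sqrt n$ is Proposition 5. For the other upper bound, use Proposition 7 with the largest $r\le n$ such that $Cr^2n\ell^2\le\ln m$. If there is no such $r$, then $\sqrt n$ is the smaller term.

For the lower bound, let $|\mathcal F|\le m$ and use the setting of Section 2.2. Put
$$M=\ln(2m),\qquad\sigma^2=16D\ell+2C_1DM/n^2,\qquad J(W)=Q^\circ/\sigma.$$
For typical $W$, (2.5) and Lemma 2 give $|J(W)_{ab}|\le1$ and $J(W)\succeq-nI$. We claim that

$$\text{for some typical }W,\qquad\mathcal L_{c_0J(W)/\ell}(f)\ge0\ \text{ for all }f\in\mathcal F.\tag{3.7}$$

Suppose not. Then a single $f\in\mathcal F$ is violated throughout an event $\mathcal E$ that consists of typical matrices and has probability at least $1/(2m)=e^{-M}$. Put
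$$\bar J=\mathbb E[J(W)\mid\mathcal E].$$
By linearity, $\mathcal L_{c_0\bar J/\ell}(f)<0$. By convexity, $\bar J$ is admissible, $|\bar J_{ab}|\le1$ and $\bar J\succeq-nI$. It remains to verify (3.5) for $\bar J$, since this contradicts Lemma 9.

Fix a set $S$ of $n$ cells. By (2.5), the squared entries of $\sigma\bar J$ in $S\times S$ sum to at most $16n^2D\ell$.

For the other entries in these rows, let $G$ be any fixed $S\times S^c$ matrix that is supported on compatible pairs and has $\|G\|_F=1$. Put
$$Z=\sum_{a\in S,\ b\notin S}G_{ab}Q_{ab}=\langle G^tW_S,W_{S^c}\rangle.$$
Given $W_S$, this is a linear form in independent signs. Whenever $\|W_S\|^2\le C_1D$, we therefore have, for $s>0$,
$$\mathbb E[e^{sZ}\mid W_S]\le\exp\big(s^2\|G^tW_S\|_F^2/2\big)\le\exp(s^2C_1D/2).$$
This condition on $W_S$ holds on $\mathcal E$. By Jensen's inequality,
$$\exp\big(s\,\mathbb E[Z\mid\mathcal E]\big)\le\frac{\mathbb E[e^{sZ}\mathbf 1_{\mathcal E}]}{\Pr(\mathcal E)}\le\exp(M+s^2C_1D/2).$$

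Optimizing over $s$ gives $\mathbb E[Z\mid\mathcal E]\le\sqrt{2C_1DM}$. As $G$ was arbitrary, the squared entries of $\sigma\bar J$ in $S\times S^c$ sum to at most $2C_1DM$. Altogether,
$$\sum_{a\in S}\|\bar J_a\|^2\le\frac{16n^2D\ell+2C_1DM}{\sigma^2}=n^2.$$
This proves (3.7).

For such a $W$, Lemmas 3 and 2 give
$$\rho(\mathcal F)\ge\frac{c\,\|Q^\circ\|_F^2}{\ell\sigma n^3D}\ge\frac{cn}{\ell\sigma}.$$
Since $\sigma^2\le C\ell(n^2\ell+\ln m)/n$, the lower bound follows. $\square$

## 4. Applications

### 4.1. Cuts Needed for a Given Ratio

The assignment relaxation of [15, Section 4.1] uses only equations in $\mathcal H$, with the optional addition of the $2n^2$ constraints $0\le x_a\le1$. By Theorem 4, its ratio on convex objectives is $\Omega(n/\ln n)$. No further equations, and no choice of $n^3$ cuts, can lower this order. The sign constraints bring the ratio down to $O(\sqrt n)$. The cost of any further polynomial improvement is as follows.

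**COROLLARY 11.** *For fixed $0<\beta<1/2$, the least $m$ with $\rho(n,m)\le n^\beta$ is $\exp(n^{3-2\beta+o(1)})$. For every sufficiently large constant $\alpha$, the least $m$ with $\rho(n,m)\le\alpha$ is $\exp(n^{3+o(1)})$.*

*Proof.* Since $\rho(n,m)$ is nonincreasing in $m$, the lower bound of Theorem 10 at $m=n^4$ excludes all $m\le n^4$. Now solve the two inequalities of that theorem for $\ln m$. $\square$

### 4.2. Local Cuts and Products

Theorem 10 applies to a class of inequalities as soon as we can count its generators. For an infinite family, the sums in (1.1) are taken to be finite.

**COROLLARY 12.** *Let $1\le k\le n$, and let $\mathcal F$ consist of:*

1. *all cuts that involve at most $n\sqrt k$ variables;*
2. *all cuts that are sums of at most $k$ products of two affine functions with integer coefficients of absolute value at most $n^{10}$.*

*Then $\rho(\mathcal F)\ge c\sqrt{n/k}\,/\ln^2n$.*

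*Proof.* The second class has $\exp(O(kn^2\ell))$ members.

For the first class, fix a set $T$ of $\lfloor n\sqrt k\rfloor$ cells. Modulo $\mathcal H$, the cuts in these variables are the valid linear inequalities for the convex hull of the points $(x_ax_b)_{a,b\in T}$, $x\in\Pi$. This is a (0,1)-polytope of dimension $d\le kn^2$, so it has $O(d!)$ facets [5]. The facet inequalities, together with $\mathcal H$ and the nonnegative constants, generate all these cuts. There are at most $n^{2|T|}$ choices of $T$.

Thus $\mathcal F$ gives the same bound as a family with $\ln m=O(kn^2\ell)$. Apply Theorem 10. $\square$

The case $k=1$ already includes the sign constraints and the triangle inequalities. It also includes all cuts $(b^tx-s)(b^tx-s-1)$ whose factors have integer coefficients in the stated range. In the worst case over convex objectives, all of these together improve the doubly nonnegative ratio by a factor of at most $O(\ln^2n)$.

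## 5. Concluding Remarks

For convex objectives over the permutation matrices, we have determined how the quality of the Lagrangian recipe depends on the number of cuts fixed in advance. The answer is sharp up to constants for $m\le n^3$, and up to powers of $\ln n$ for $m\ge n^4$. Majorants of positive mean do help, since the sign constraints reduce the ratio from order $n/\ln n$ to $O(\sqrt n)$. The exponent then stays at $1/2$ until the number of cuts reaches about $\exp(n^2)$.

We have not determined the ratio for $n^3<m<n^4$, nor the exact logarithmic factors in Theorem 10. Our hard objectives are not in trace form. The corresponding count for $\operatorname{trace}AXBX^t$ with $A,B\succeq0$ remains open.
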